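# On the strength of the odd cycle relaxation for the stable roommates problem and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear programming relaxation of the stable roommates problem due to Teo and Sethuraman, without their U-shape condition on the costs. We show that it is the first Chvátal closure of the fractional stable matching polytope, and that its worst-case integrality gap for $n$ persons and arbitrary non-negative costs is $\Theta(\log n)$. If the graph of acceptable pairs has no odd $K_t$ minor, the gap is $O(t^2\log t)$, independently of $n$. For fixed $t$, and in particular for planar graphs, this gives a randomized constant-factor approximation algorithm. The same rounding method yields an approximate version of Guenin's theorem on odd cycle covers for every excluded odd clique minor, and a randomized constant-factor approximation for Min 2CNF Deletion on graphs excluding a fixed minor.

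*Keywords:* Stable matching; Linear programming; Integrality gap; Randomized rounding; Odd minor

## 1. Introduction

Let $H$ be a graph whose $n$ vertices are persons, each of whom ranks his neighbours strictly and prefers any of them to being alone. The notation $k<_i j$ means that $i$ ranks $j$ above $k$. A matching is *stable* if no two adjacent persons both prefer each other to what the matching gives them. Irving [15] showed how to find a stable matching, when there is one, in polynomial time. In the *optimal stable roommates problem* each edge has a cost, and a stable matching of least cost is required.

Feder [10] proved that this problem is NP-hard. When the costs follow the preferences, it can be approximated within a factor of 2 (see Gusfield and Pitt [14]). Teo and Sethuraman [22,23] obtained this factor by linear programming. They added *odd cyclic preference inequalities* to the relaxation of Abeledo and Rothblum [1], and proved that the resulting polytope is non-empty exactly when a stable matching exists. Their rounding gives each person a median partner in the fractional solution. It loses a factor of at most 2 if each person's costs are U-shaped along his list.

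Costs set by a planner need not have that shape. Median rounding then has no guarantee, because the median partner may be expensive and carry arbitrarily little fractional weight. For general costs, the results in the roommates literature concern special structures. Chen et al. [3] characterized the instances for which the basic relaxation is integral. Farczadi and Guričanová [9] solved the instances that reduce to bipartite ones, and gave a 2-approximation when nobody has more than two stable partners. Cheng and Rosenbaum [4] gave an exact algorithm whose running time is exponential in a distance from the bipartite case.

This paper determines, up to a constant factor, the worst-case strength of the Teo–Sethuraman relaxation for general costs. It also shows that the relaxation can be weak only in the presence of a large *odd $K_t$ minor*. Such a minor consists of $t$ disjoint trees and a 2-colouring of their vertices, proper on each tree, such that every two trees are joined by a monochromatic edge. Bipartite graphs have no odd $K_3$ minor, and planar graphs have no odd $K_5$ minor. Graphs without $k$ disjoint odd cycles have no odd $K_{3k}$ minor.

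The results are the following.

- The odd cyclic preference inequalities imply every Chvátal–Gomory cut of the basic relaxation (Theorem 3).
- Every solution $x$ of the strengthened relaxation can be rounded to a random stable matching that uses each pair $e$ with probability at most $\beta x_e$. Here $\beta=O(\log n)$ in general, and $\beta=O(t^2\log t)$ if $H$ has no odd $K_t$ minor (Theorem 4). For costs of arbitrary sign, the cuts close at least a fraction $1/\beta$ of the gap left by the basic relaxation (Corollary 5).
- The order $\log n$ is best possible, even for complete lists and 0–1 costs (Theorem 11).
- The same upper bounds hold for the odd cycle relaxations of edge bipartization and Min 2CNF Deletion (Theorems 12 and 13).

We know of no earlier constant-factor algorithm for arbitrary non-negative costs, even on planar graphs. On unrestricted graphs, our result measures the relaxation and does not give the best approximation ratio. Stable matchings are the solutions of a 2-SAT formula [10] in which the use of a pair is a conjunction of two literals, so the $O(\sqrt{\log n})$ semidefinite algorithm of Agarwal et al. [2] applies.

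## 2. Formulation of the problem

Given a vector $x$ indexed by the edges of $H$, and adjacent persons $i,j$, put

$$a_{ij}=1-\sum_{l\,\ge_i\, j}x_{il},\qquad b_{ij}=a_{ij}+x_{ij},\qquad s_{ij}=1-a_{ij}-b_{ji}.$$

Note that $s_{ij}=s_{ji}$. The polytope $(P_{FSM})$ of fractional stable matchings is defined by

$$x\ge 0,\qquad X_i:=\sum_j x_{ij}\le 1\quad\forall i,\qquad s_{ij}\ge 0\quad\forall \{i,j\}\in E(H).\tag{1}$$

Its integral points are the stable matchings. At such a point, $s_{ij}=1$ if $i$ and $j$ both prefer their partners to each other, and $s_{ij}=0$ otherwise.

**Lemma 1** (Abeledo and Rothblum [1]). *If $x\in(P_{FSM})$, then every $X_i$ is 0 or 1, and $x_{ij}>0$ implies $s_{ij}=0$.*

**Proof.** Expanding the left-hand side gives $\sum_{e}x_es_e=\frac12\sum_iX_i(X_i-1)$. The terms on the left are non-negative and those on the right are non-positive, so all of them vanish. □

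A *preference cycle* is a closed walk $i_1,\dots,i_L$ in $H$ with $i_{k-1}<_{i_k}i_{k+1}$ for all $k$ modulo $L$. Persons may be repeated. We have

$$L-2\sum_k b_{i_ki_{k-1}}=\sum_k\Big[\big(a_{i_ki_{k+1}}-b_{i_ki_{k-1}}\big)+s_{i_ki_{k+1}}\Big],\tag{2}$$

and the right-hand side is non-negative on $(P_{FSM})$. For odd $L$, rounding gives the odd cyclic preference inequality

$$\sum_k b_{i_ki_{k-1}}\le\frac{L-1}{2}.\tag{3}$$

Let $(P_{SR})$ be the set of points satisfying (1) and all inequalities (3). For a solvable instance with complete lists and $n$ even, Lemma 1 and convexity force $X_i=1$ for all $i$, so these are the polytopes of [23].

Following Teo and Sethuraman, we give each person $i$ a copy of $[0,1]$ in which neighbour $j$ occupies $[a_{ij},b_{ij}]$. Better neighbours lie further to the right. If $X_i=1$, these intervals tile $[0,1]$. If $X_i=0$, they all equal $\{1\}$.

A *breakpoint* is a pair $p=(i,u)$, where $u\in(0,1)$ is an end of one of the intervals of $i$. We call $i$ its *owner* and $u_p=u$ its *height*. The breakpoints are the vertices of an undirected multigraph $\Gamma(x)$ with two kinds of edges.

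- An *even* edge joins consecutive breakpoints of one person. Its length is the difference of their heights.
- For each ordered pair $(i,j)$ of adjacent persons, an *odd* edge of length $s_{ij}$ joins $(i,a_{ij})$ to $(j,b_{ji})$, provided both are breakpoints. We call this direction of the edge *forward*.

A walk in $\Gamma(x)$ is *odd* if it traverses odd edges an odd number of times. Preference cycles can move in one direction only. The next lemma shows that they nevertheless control all closed walks.

**Lemma 2.** *A point $x\in(P_{FSM})$ lies in $(P_{SR})$ if and only if every odd closed walk in $\Gamma(x)$ has length at least 1.*

**Proof.** A preference cycle describes a closed route. At $i_k$ the route moves right from $b_{i_ki_{k-1}}$ to $a_{i_ki_{k+1}}$. It then jumps to the point $b_{i_{k+1}i_k}$ of $i_{k+1}$, and the jump has length $s_{i_ki_{k+1}}$. By (2), inequality (3) says that the route has length at least 1.

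A jump of length $s$ changes $u-\frac12$ into $-(u-\frac12)-s$. When $L$ is odd, the length of the route is therefore at least $2|u-\frac12|$ for every height $u$ on it. So if (3) is violated, the route avoids the heights 0 and 1, and is an odd closed walk in $\Gamma(x)$ of length less than 1.

For the converse, we turn any odd closed walk into the route of an odd preference cycle of the same length. Each breakpoint is $p=(i,a_{ij})$ for exactly one $j$ with $x_{ij}>0$. Put $\sigma(p)=(j,b_{ji})$. By Lemma 1, this is a breakpoint, reached from $p$ by a forward edge of length 0. Each breakpoint is also the right end of exactly one interval of positive length, so $\sigma$ is a permutation. Let $\nu$ be its order.

Make the following replacements, in this order. They preserve length and parity.

1. Replace a leftward even edge, from $(i,b_{ij})$ to $(i,a_{ij})$, by the walk through $(j,a_{ji})$ and $(j,b_{ji})$. Its middle edge points to the right.
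2. Replace a backward odd edge from $\sigma(p)$ to $p$, belonging to a pair with $x_{ij}>0$, by $2\nu-1$ forward steps along $\sigma$.
3. Replace a backward odd edge of a pair $(i,j)$ with $x_{ij}=0$ by the forward edge of $(j,i)$.

Finally, at every visit to a breakpoint $p$, insert the loop $p,\sigma(p),\dots,\sigma^{2\nu}(p)=p$.

Consider two successive odd edges of the resulting walk, one arriving at $i$ from $j$ and the next leaving $i$ for $k$. We have $a_{ik}\ge b_{ij}$. If $k\le_i j$, this forces $x_{ij}=x_{ik}=0$, which is impossible because one of the two edges belongs to an inserted loop. Hence $j<_ik$, and the walk is the route of an odd preference cycle. □

In particular, a shortest odd closed walk computation separates over $(P_{SR})$. Linear functions can thus be minimized over it in polynomial time, as was shown in [22].

We shall need to move the breakpoints. Let $Q(x)$ be the set of vectors $\tau$, indexed by the breakpoints, that satisfy the following conditions:

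- $0\le\tau\le1$;
- $\tau_p\le\tau_q$ for each even edge with $p$ to the left of $q$;
- $\tau_p+\tau_q\le1$ for each odd edge $pq$, with equality if its pair has $x_{ij}>0$.

The vector $u$ of heights lies in $Q(x)$. Given $\tau\in Q(x)$, define $a'_{ij}$ and $b'_{ij}$ by moving each breakpoint $p$ to $\tau_p$ and leaving the points 0 and 1 fixed. Then

$$a'_{ij}+b'_{ji}\le1,\quad\text{with equality if }x_{ij}>0.\tag{4}$$

This is part of the definition when both points are breakpoints. Otherwise one of $a_{ij},b_{ji}$ is 0, and if $x_{ij}>0$ the other is 1. By (4), the formula $y_{ij}(\tau)=b'_{ij}-a'_{ij}$ is symmetric in $i,j$ and defines a point of $(P_{FSM})$. The map $y$ is affine with integer coefficients, and $y(u)=x$.

**Theorem 3.** *$(P_{SR})$ is the first Chvátal closure of $(P_{FSM})$.*

**Proof.** Each inequality (3) is a Chvátal–Gomory cut. For the other inclusion we use the standard argument for systems with two non-zero entries per row (cf. Gerards and Schrijver [12]). Let $x\in(P_{SR})$. In view of the map $y$, it suffices to show that $cu\le\lfloor\gamma\rfloor$ for each integer vector $c$, where $\gamma=\max\{c\tau:\tau\in Q(x)\}$.

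Write $Q(x)$ as a system of inequalities. Each row has at most two non-zero entries, equal to $\pm1$, so the dual is a bidirected flow problem and has a half-integral optimal solution. Suppose that $cu>\lfloor\gamma\rfloor$. Then $2\gamma$ is odd and $\gamma-cu<\frac12$. The rows with non-integral dual value therefore have total slack less than 1 at $u$. Their right-hand sides have an odd sum, and each variable occurs in an even number of them.

Regard these rows as edges, where a bound on $\tau_p$ joins $p$ to one extra vertex. They split into cycles, one of which has an odd sum of right-hand sides. If this cycle avoids the extra vertex, it contradicts Lemma 2. Otherwise its rows can be added with signs so that all variables cancel. An odd integer then equals a signed sum of slacks whose total is less than 1, which is impossible. □

## 3. Perturbation and rounding procedure

The procedure moves the breakpoints at random before taking medians. A short interval is then unlikely to cover the point $\frac12$. The difficulty is to move the breakpoints far enough while remaining in $Q(x)$.

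**Rounding procedure:**

*Step 1.* Given $x\in(P_{SR})$, attach to each breakpoint of height near $\frac12$ a connected subgraph of $H$, obtained from a small ball around it in $\Gamma(x)$.

*Step 2.* Select at random some of these subgraphs so that their union is bipartite. Repeat until each has been selected.

*Step 3.* Use each selection to push the breakpoints on the two sides of the bipartition in opposite directions. Add these displacements with random coefficients.

*Step 4.* Give each person with $X_i=1$ the neighbour whose displaced interval covers $\frac12$.

Throughout, $\Lambda$ stands for either of two quantities: $\log n$ for an arbitrary graph $H$ with $n\ge2$, or $t^2\log t$ when $H$ has no odd $K_t$ minor, $t\ge3$. In the second case, running times are stated for fixed $t$. The procedure may draw real random numbers.

Costs are *U-shaped* if the cost of $\{i,j\}$ is $c(i,j)+c(j,i)$, where each $c(i,\cdot)$ is non-negative and is first non-increasing and then non-decreasing along the list of $i$.

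**Theorem 4.** *There is a number $\beta=O(\Lambda)$ such that, from any $x\in(P_{SR})$, one can sample in expected polynomial time a stable matching $M$ with the following properties.*

*(i) For all adjacent $i,j$, $\Pr[\{i,j\}\in M]\le\beta x_{ij}$.*

*(ii) For all adjacent $i,j$, the probability that both prefer their partners in $M$ to each other is at most $\beta s_{ij}$.*

*(iii) For all U-shaped costs $c$, $\mathbb E\,c(M)\le(2-1/\beta)\,cx$.*

*The persons matched by $M$ are those with $X_i=1$.*

Let $\mathrm{OPT}$, $\mathrm{OPT}_{SR}$ and $\mathrm{OPT}_{FSM}$ be the minimum costs over the stable matchings and over the two relaxations.

**Corollary 5.** *For a solvable instance and arbitrary real costs,*

$$\mathrm{OPT}-\mathrm{OPT}_{FSM}\le\beta\,(\mathrm{OPT}_{SR}-\mathrm{OPT}_{FSM}).$$

*For non-negative costs, a stable matching of expected cost at most $\beta\,\mathrm{OPT}_{SR}$ can be found in expected polynomial time.*

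Sections 3.1 and 3.2 supply the selection in Step 2. Section 3.3 constructs the displacement, and Section 3.4 proves the two statements.

### 3.1. Selecting regions with a bipartite union

Let $\mathcal R$ be a family of connected subgraphs of $H$, called *regions*. A *piece* is a walk contained in one region. The family is *$g$-bipartite* if no closed walk with an odd number of edges is a concatenation of at most $g$ pieces.

**Theorem 6.** *There is an absolute constant $C$ such that, if $\mathcal R$ is $g$-bipartite and $g\ge C\Lambda$, one can sample in polynomial time a subfamily whose union is bipartite and which contains each region with probability at least $1/8$.*

For the proof, replace $H$ by the union of the regions, so that every edge is a piece. Define the *distance* $d(v,v')$ as the least number of pieces forming a walk from $v$ to $v'$. Two vertices of one region are at distance at most 1. We use the following observation.

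(∗) *If $2\rho+1\le g$, the vertices within distance $\rho$ of a vertex $z$ induce a bipartite graph.*

To see this, colour each such vertex by the parity of some walk from $z$ with at most $\rho$ pieces. A monochromatic edge would give an odd closed walk with at most $2\rho+1$ pieces.

The next lemma uses the exponential shifts of Miller, Peng and Xu [20].

**Lemma 7.** *Let $A$ be a set of at most $k$ vertices, and let $\mathcal R'\subseteq\mathcal R$ have all its vertices within distance $\rho$ of $A$. If $g\ge2\rho+8\ln(10k)+1$, one can sample a subfamily of $\mathcal R'$ whose union is bipartite and which contains each member with probability at least $1/2$.*

**Proof.** Draw independent exponential variables $E_z$ of mean 4, for $z\in A$. Assign each vertex $v$ of $\mathcal R'$ to the centre $z$ that maximizes $E_z-d(z,v)$. If some $E_z$ exceeds $4\ln(10k)$, which has probability at most $1/10$, keep nothing. Otherwise keep the regions whose vertices all have the same centre.

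In the latter case, each vertex is within distance $\rho+4\ln(10k)$ of its centre. Kept regions with different centres are disjoint, so the union is bipartite by (∗).

Fix a vertex $v$ of a region. If a centre wins at $v$ by a margin greater than 2, it wins on the whole region. For every real $\theta$ we have $\Pr[E_z>\theta+2]\ge e^{-1/2}\Pr[E_z>\theta]$. Conditioning on the other variables and summing over $z$, we find that the margin exceeds 2 with probability at least $e^{-1/2}$. Finally, $e^{-1/2}-\frac1{10}>\frac12$. □

Taking $A=V(H)$ and $\rho=0$ proves Theorem 6 for $\Lambda=\log n$.

### 3.2. Excluding an odd clique minor

A *$K_r$ model* consists of $r$ disjoint connected vertex sets, called branch sets, every two of which are joined by an edge. We need the following result.

**Theorem 8** (Geelen, Gerards, Reed, Seymour and Vetta [11]). *For each $t\ge3$ there is an integer $r=O(t\sqrt{\log t})$, with $r>8t$, for which the following holds. If a graph $H$ has a $K_r$ model and no odd $K_t$ minor, then there are a set $Z$ of fewer than $8t$ vertices and a bipartite block $B$ of $H-Z$ that meets every branch set disjoint from $Z$.*

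Assume that $H$ has no odd $K_t$ minor, and put $w=2r$ and $\rho=r(3w+1)$. We apply the chopping method of Klein, Plotkin and Rao [16]. Start with the components of $H$ as clusters, and perform $r$ rounds of the following operation on every cluster $Y$.

Choose a root in $Y$. Define the *depth* of $v\in Y$ as the least number of pieces in a walk from the root to $v$ that stays inside $Y$. Divide the integers into intervals of $w$ consecutive values, with a uniformly random offset. For each interval, the vertices with depths in it induce a subgraph, and its components become new clusters.

A region inside $Y$ has at most two depths, and they are consecutive. It is therefore split with probability at most $1/w$ in each round. So it lies inside one final cluster with probability at least $1/2$.

Since $H$ may contain large bipartite expanders, the final clusters need not have small diameter. We prove instead that their odd cycles all pass near a few vertices.

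**Lemma 9.** *Suppose that $g\ge2\rho+1$. For each final cluster $Y$ there is a set $A$ of at most $r$ vertices such that the vertices of $Y$ at distance more than $2\rho$ from $A$ induce a bipartite graph.*

**Proof.** Take a maximal subset of $Y$ with pairwise distances greater than $2\rho$. If it has fewer than $r$ elements, it serves as $A$. We may therefore assume that it contains $r$ vertices $v^1,\dots,v^r$.

Let $Y_1\supseteq\dots\supseteq Y_{r+1}=Y$ be the clusters leading to $Y$. Let $f_i$ be the depth in $Y_i$, and let $[D_i,D_i+w-1]$ be the interval from which $Y_{i+1}$ was obtained.

*Descents.* Suppose that $f_i(v)=k\ge1$. The last piece of an optimal walk from the root to $v$ contains only vertices of depths $k-1$ and $k$. Follow it backwards from $v$ to the first vertex of depth $k-1$, and repeat from there. This gives a *descent*: a walk in $Y_i$ to the root on which the depth never increases, and which uses one piece for each unit of depth.

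*Hubs.* For $1\le i\le r$, define the *hub*

$$U_i=\{v\in Y_i: f_i(v)\le D_i-2w-2\}.$$

The hubs are disjoint, since $U_i\subseteq Y_i\setminus Y_{i+1}$, and descents show that they are connected. They are also non-empty. If $U_i$ were empty, then $f_i\le3w$ on $Y$, and so $d(v^1,v^2)\le6w\le2\rho$.

*Spiders.* We show that each $v\in Y$ lies in a connected set $T(v)$ that is within distance $\rho$ of $v$, avoids all hubs, and has an edge to every hub.

Put $v_{r+1}=v$. For $i=r,\dots,1$, let *leg $i$* be a descent in $Y_i$ from $v_{i+1}$, stopped just before it enters $U_i$. Let $v_i$ be a vertex of this leg with $f_i(v_i)=D_i-w-1$. Define $T(v)$ as the union of the legs. Each leg has at most $3w+1$ pieces and ends next to its hub, so it remains to check that the legs avoid the hubs.

Leg $i$ avoids $U_i$ by definition. It lies in $Y_i$, so it avoids $U_j$ for $j<i$. Now let $i<r$. Since $f_i$ never increases along leg $i$, the part of the leg in $Y_{i+1}$ is an initial segment, of at most $w$ pieces. On this segment $f_{i+1}$ differs from $f_{i+1}(v_{i+1})$ by at most $w$, and hence

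$$D_{i+1}-2w-1\le f_{i+1}\le D_{i+1}-1.$$

Thus the leg avoids $U_{i+1}$. It also avoids $Y_{i+2}$, which contains the remaining hubs.

*Odd cycles.* The sets $T(v^1),\dots,T(v^r)$ are disjoint, so the sets $U_i\cup T(v^i)$ form a $K_r$ model. Take $Z$ and $B$ from Theorem 8, and put $A=Z$.

Suppose that an odd cycle $O$ in $Y$ has all its vertices at distance more than $2\rho$ from $Z$. It lies in a block of $H-Z$ other than $B$. Hence some vertex $z$ lies on every path from $O$ to $B$ in $H-Z$. As $r>8t$, some branch set $W$ avoids $Z\cup\{z\}$, and $W$ meets $B$.

For each vertex $v$ of $O$, the set $T(v)\cup W$ is connected and avoids $Z$. It contains a path from $v$ to $B$, and therefore $z\in T(v)$. So all of $O$ lies within distance $\rho$ of $z$, contrary to (∗). □

**Proof of Theorem 6.** Only the case $\Lambda=t^2\log t$ remains. Chop $H$, and discard the regions that are split. For each final cluster, find a set $A$ as in Lemma 9 by trying all sets of at most $r$ vertices. Call a region in the cluster *far* if all its vertices are at distance more than $2\rho$ from $A$. The other regions in the cluster lie within distance $2\rho+1$ of $A$.

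With probability $1/2$, keep the far regions. Otherwise apply Lemma 7 to the others. This is permitted when $g\ge4\rho+8\ln(10r)+3$, a bound of order $r^2=O(t^2\log t)$. The clusters are disjoint, so the union of all kept regions is bipartite. Each region is kept with probability at least $1/8$. □

The legs above follow the construction of Fakcharoenphol and Talwar [8]. Decompositions for families of regions in minor-free graphs were proposed by Lee [18], and were combined with large odd girth by Lokshtanov et al. [19]. Davies et al. [5] discuss a gap in Lee's proof and its repair. We use none of the results of these last three papers.

### 3.3. Perturbing the breakpoints

For later use, we isolate the properties of $\Gamma(x)$ that matter. A *diagram over $H$* is a multigraph with even and odd edges of lengths $\ell\ge0$, whose vertices have owners in $V(H)$ and heights $u_p\in[0,1]$, such that:

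- (D1) the ends of an even edge have the same owner, and those of an odd edge have adjacent owners;
- (D2) two vertices $p,q$ with the same owner are joined by a path of even edges of total length $|u_p-u_q|$;
- (D3) along an edge, $|u_p-\frac12|$ changes by at most the length of the edge;
- (D4) every odd closed walk has length at least 1.

For $x\in(P_{SR})$, the graph $\Gamma(x)$ satisfies (D1)–(D3) by construction and (D4) by Lemma 2. Put

$$g=\lceil C\Lambda\rceil,\qquad\delta=\frac1{15g},\qquad\beta=\frac{240}{\delta},$$

and call $p$ *central* if $|u_p-\frac12|\le\delta$. The following construction combines distance functions with random signs, as in Rao's embedding of planar metrics [21].

**Lemma 10.** *Given a diagram over $H$, one can sample in expected polynomial time a vector $h$, indexed by its vertices, such that:*

*(a) $|h_p-h_q|\le\ell(pq)$ on even edges, and $|h_p+h_q|\le\ell(pq)$ on odd edges;*

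*(b) $|h_p|\le\delta$ for all $p$, and $h_p=0$ unless $|u_p-\frac12|<2\delta$;*

*(c) for central $p$, the distribution of $h_p$ is symmetric about 0 and has density at most $\beta/2$.*

**Proof.** For central $p$, let $\Gamma_p$ be the union of all walks from $p$ of length at most $3\delta$. The owners of its vertices, and the pairs of owners of its odd edges, form a connected subgraph $R_p$ of $H$.

We claim that the regions $R_p$ form a $g$-bipartite family. By (D3), all vertices of all the graphs $\Gamma_p$ have height within $4\delta$ of $\frac12$. By (D2), any two of them with the same owner are joined by a path of even edges of length at most $8\delta$.

For each vertex $q$ of $\Gamma_p$, fix a walk from $p$ to $q$ of length at most $3\delta$. Its parity depends only on the owner of $q$, as otherwise there would be an odd closed walk of length at most $14\delta<1$. Likewise, the ends of an odd edge of $\Gamma_p$ receive different parities, as otherwise there would be one of length at most $9\delta$.

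So every walk in $R_p$ from $i$ to $j$ has the same parity as some walk of length at most $6\delta$ in $\Gamma_p$, from a vertex owned by $i$ to a vertex owned by $j$. An odd closed walk of at most $g$ pieces would thus give an odd closed walk in the diagram of length at most $14\delta g<1$. This proves the claim.

By Theorem 6, we can sample a set $S$ of central vertices, containing each with probability at least $1/8$, for which $\bigcup_{p\in S}R_p$ is bipartite. Colour this union properly with signs $\epsilon(i)=\pm1$, and give the other persons arbitrary signs. For a vertex $q$ owned by $i$, put

$$\phi_q=\max\{0,\ \delta-\mathrm{dist}_\ell(q,S)\},\qquad h^S_q=\epsilon(i)\,\phi_q.$$

The vector $h^S$ satisfies (b), by (D3). Since $\phi$ is 1-Lipschitz, (a) can fail only on an odd edge whose ends both have $\phi>0$ and have the same sign. Such an edge lies in no $\Gamma_p$ with $p\in S$, although its ends are within $\delta$ of $S$. Its length therefore exceeds $2\delta$, and (a) holds for it too.

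Draw independent sets $S_1,S_2,\dots$ until every central vertex has appeared. The expected number of draws is logarithmic in the size of the diagram. With independent $\xi_k$ uniform on $[-1,1]$, put

$$h=\sum_k\gamma_k\,\xi_k\,h^{S_k},\qquad\gamma_k=\frac1{16}\Big(\frac{15}{16}\Big)^{k-1}.$$

Conditions (a) and (b) define a convex set symmetric about the origin, and $\sum\gamma_k\le1$. Hence $h$ satisfies them. Its distribution is symmetric because the $\xi_k$ are.

Let $p$ be central, and let $\kappa$ be the first index with $p\in S_\kappa$. Given all the sets, $h_p$ is the sum of $\pm\delta\gamma_\kappa\xi_\kappa$ and an independent variable. Its conditional density is therefore at most $1/(2\delta\gamma_\kappa)$. Since $\Pr[\kappa=k]\le(7/8)^{k-1}$, its density is at most

$$\frac{16}{2\delta}\sum_{k\ge0}\Big(\frac78\cdot\frac{16}{15}\Big)^k=\frac{120}{\delta}=\frac\beta2.\qquad\square$$

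### 3.4. Constructing a stable matching

**Proof of Theorem 4.** Apply Lemma 10 to $\Gamma(x)$. By (a), (b) and Lemma 1, the vector $\tau=u+h$ lies in $Q(x)$, so (4) holds. Almost surely no $\tau_p$ equals $\frac12$: the central ones have densities, and the others cannot move far enough.

Each person $i$ with $X_i=1$ chooses the unique $j$ with $a'_{ij}<\frac12<b'_{ij}$. Then $x_{ij}>0$, and the equalities in (4) show that $j$ chooses $i$. The choices therefore form a matching $M$. If $i$ is unmatched or prefers $j$ to his partner, then $a'_{ij}>\frac12$. By (4), $b'_{ji}<\frac12$, so $j$ has a partner whom he prefers to $i$. Thus $M$ is stable.

(i) We may assume that $x_{ij}<2\delta$, as otherwise $\beta x_{ij}>1$. We may also assume that $\{i,j\}$ can be chosen, so that $a_{ij}<\frac12+\delta$ and $b_{ij}>\frac12-\delta$. Both ends of this interval are then breakpoints, and at least one is central. By (a), $b'_{ij}-a'_{ij}\le2x_{ij}$. The pair is therefore chosen only if the central end lands in a fixed interval of length $2x_{ij}$ next to $\frac12$. By (c), this has probability at most $\beta x_{ij}$.

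(ii) The event implies $a'_{ij}<\frac12$ and $b'_{ji}<\frac12$. Again assume that it can occur and that $s_{ij}<2\delta$. Then $a_{ij}$ and $b_{ji}$ are less than $\frac12+\delta$, and their sum exceeds $1-2\delta$. So both are breakpoints, and at least one is central. By (a), $a'_{ij}+b'_{ji}\ge1-2s_{ij}$. The event therefore puts both numbers in $(\frac12-2s_{ij},\frac12)$, and (c) gives the bound.

(iii) On the neighbours $j$ with $x_{ij}>0$, a U-shaped function $c(i,\cdot)$ is a non-negative combination of a constant and of indicators of the forms "$j$ lies left of $p$" and "$j$ lies right of $p$", where $p$ is a breakpoint of $i$. By symmetry it suffices to treat the first form. Its value at $x$ is $u_p$, and it holds in $M$ exactly when $u_p+h_p>\frac12$.

This event has probability 0 if $u_p<\frac12-\delta$, and at most $\frac12$ if $\frac12-\delta\le u_p\le\frac12$. If $u_p=\frac12+\theta$ with $\theta>0$, it has probability at most $\min\{1,(1+\beta\theta)/2\}$. The ratio of the probability to $u_p$ is therefore at most

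$$\max\Big\{\frac1{1-2\delta},\ \frac{2\beta}{\beta+2}\Big\}\le2-\frac1\beta.\qquad\square$$

**Proof of Corollary 5.** Let $x$ be optimal over $(P_{SR})$, and let $\bar x$ be the expected incidence vector of $M$. The vectors $x$ and $\bar x$ have the same values $X_i$. Together with (i) and (ii), this shows that $(\beta x-\bar x)/(\beta-1)$ satisfies (1). Hence

$$\beta\,\mathrm{OPT}_{SR}-\mathrm{OPT}\ge\beta\,cx-c\bar x\ge(\beta-1)\,\mathrm{OPT}_{FSM}.$$

The second assertion follows from (i). □

The bound for excluded odd minors is also relevant to complete lists, because $H$ may be replaced by any subgraph containing the pairs that carry odd edges of $\Gamma(x)$. One such subgraph is the graph left by the first phase of Irving's algorithm. That phase deletes $\{i,j\}$ when $i$ is the best remaining neighbour of some $k>_ij$. By induction, the pairs deleted earlier have weight 0, so $b_{ki}=1$, and hence $b_{ij}\le a_{ik}=0$. A deleted pair thus has weight 0 and carries no odd edge.

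## 4. Worst-case instances

**Theorem 11.** *For infinitely many $n$ there is a solvable instance with $n$ persons, complete lists and 0–1 costs for which $\mathrm{OPT}>0$ and $\mathrm{OPT}\ge\Omega(\log n)\cdot\mathrm{OPT}_{SR}$.*

**Proof.** For infinitely many $N$, the probabilistic construction of Erdős [6] gives a graph $F$ with $N$ vertices, girth $g_0=\Omega(\log N)$, and no independent set of more than $N/3$ vertices.

For each vertex $v$ of $F$, create a group of three men $m^v_\alpha$ and three women $w^v_\alpha$, where $\alpha\in\mathbb Z_3$. For $k=0,1,2$, let $M^v_k$ match each $m^v_\alpha$ with $w^v_{\alpha+k}$. Each man ranks his partners in $M^v_0,M^v_1,M^v_2$ in this order, best first. Each woman ranks hers in the opposite order.

For each edge $vv'$ of $F$, add the *links* $\{m^v_0,m^{v'}_0\}$ and $\{w^v_0,w^{v'}_0\}$. A person ranks all his or her links between the second and third partners from the group. Everyone else goes at the end of the list. Pairs in the matchings $M^v_0$ and $M^v_2$ cost 0, and all other pairs cost 1. The union of the matchings $M^v_1$ is stable.

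Put $\varepsilon=1/g_0$. Let $x$ equal $\varepsilon$ on each $M^v_1$, $(1-\varepsilon)/2$ on each $M^v_0$ and $M^v_2$, and 0 elsewhere. Then $s_{ij}$ is 0 on the man–woman pairs within a group, and $\varepsilon$ on the links. The remaining pairs have $s_{ij}=1$ and carry no odd edge. In particular, $x\in(P_{FSM})$.

A closed walk in $\Gamma(x)$ passes between men and women an even number of times. An odd closed walk therefore uses an odd number of links. These trace an odd closed walk in $F$, so there are at least $g_0$ of them, of total length at least 1. By Lemma 2, $x\in(P_{SR})$. Its cost is $3N/g_0$.

Now consider a stable matching of cost $\kappa$. It is perfect, since the lists are complete. At least $N-2\kappa$ groups meet no matched pair of cost 1. Each of these is matched by $M^v_0$ or by $M^v_2$, because these two matchings together form a hexagon. Two adjacent groups cannot use the same one, since a link would then block. Hence $N-2\kappa\le2N/3$, and $\kappa\ge N/6$. The ratio is at least $g_0/18$. □

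By Theorem 3, adding further Chvátal–Gomory cuts of $(P_{FSM})$ cannot improve the relaxation on these instances. Taking $t=n+1$ also shows that the bound for excluded odd $K_t$ minors must grow at least as fast as $\log t$.

## 5. Applications of the rounding approach

Theorem 4 uses only pairs in the support of $x$. Arbitrary pairs can therefore be forbidden by setting their variables to 0. This extends the fairness model of [23, Section 5], which minimizes a non-negative combination of total cost and maximum regret, to arbitrary non-negative costs. For each bound on the regret, forbid the pairs that exceed it, and solve and round the relaxation if it is feasible. The best of the resulting matchings is within a factor $\beta$ of the optimum in expectation.

Lemma 10 also applies outside matching. Guenin [13] proved that, in a graph with no odd $K_5$ minor, the least weight of an edge set meeting all odd cycles equals the value of its linear relaxation. The following theorem gives an approximate equality for every $t$.

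**Theorem 12.** *Let $H$ have non-negative edge weights and no odd $K_t$ minor. The least weight of an edge set meeting all odd cycles is at most $O(t^2\log t)$ times the maximum value of a fractional packing of odd cycles.*

**Proof.** By duality, the packing value is the least weighted sum of lengths $\ell\ge0$ that give every odd cycle length at least 1. With these lengths, $H$ is a diagram over itself in which all edges are odd and all heights are $\frac12$. Take $h$ from Lemma 10, and delete the edges whose ends have the same sign. The remaining graph is bipartite. An edge $ij$ is deleted only if $|h_i|\le|h_i+h_j|\le\ell(ij)$, which has probability at most $\beta\,\ell(ij)$. □

In Min 2CNF Deletion we are given clauses with non-negative weights, each on two distinct variables. We seek an assignment that minimizes the weight of the violated clauses. Replace each mixed clause $v\vee\neg v'$ by two clauses $v\vee z$ and $\neg z\vee\neg v'$ of the same weight, where $z$ is a new variable. This gives an equivalent instance. Let $H$ join two variables when they share a clause of the new formula.

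**Theorem 13.** *Min 2CNF Deletion has a polynomially solvable linear relaxation that can be rounded with an expected loss of a factor $O(\log|V(H)|)$, and of a factor $O(t^2\log t)$ if $H$ has no odd $K_t$ minor.*

**Proof.** Give each variable a value $u_v\in[0,1]$, and its negation the value $1-u_v$. For a clause $e$ whose literals have values $\alpha,\alpha'$, introduce

$$y_e\ge\max\{0,\,1-\alpha-\alpha'\},\qquad\ell(e)=\alpha+\alpha'-1+2y_e.$$

Require every odd cycle of clauses to have length at least 1, and minimize the weighted sum of the $y_e$. For a truth assignment, with $y_e$ indicating violation, $\ell(e)$ is 1 if the two variables agree and 0 otherwise. So this is a relaxation, and shortest odd cycle computations separate over it.

Since $\ell(e)\ge|\alpha+\alpha'-1|$, a feasible solution is a diagram over $H$ with the clauses as odd edges. Take $h$ from Lemma 10, and make $v$ true when $u_v+h_v>\frac12$.

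The displaced values of the literals of $e$ sum to at least $\alpha+\alpha'-\ell(e)=1-2y_e$. If $e$ is violated, both therefore lie in $(\frac12-2y_e,\frac12)$, almost surely. If one of its variables is central, this has probability at most $\beta y_e$. If neither is central, a violation requires $\alpha,\alpha'<\frac12-\delta$, and then $\beta y_e>1$. □

The replacement of mixed clauses only subdivides edges of the clause multigraph. The factor is thus constant whenever the graph of the original formula excludes a fixed minor. For general formulas, the best earlier bound from linear programming that we know is $O(\log n\log\log n)$ [7,17].

## 6. Conclusions

The odd cyclic preference inequalities say exactly that a graph built from the fractional solution has no short odd closed walk. This identifies $(P_{SR})$ as the Chvátal closure of $(P_{FSM})$. It also leaves enough room to perturb the solution before median rounding. For non-negative costs, the resulting worst-case integrality gap is $\Theta(\log n)$ in general, and is bounded when an odd clique minor is excluded.

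The dependence on the excluded minor remains between $\log t$ and $t^2\log t$. An upper bound of order $\log t$ in Theorem 6 would close this gap and make the two cases of Theorem 4 one statement. The constants in the proofs are large, and the procedure has not been tested computationally.

## References

[1] H.G. Abeledo, U.G. Rothblum, Stable matchings and linear inequalities, Discrete Applied Mathematics 54 (1994) 1–27.

[2] A. Agarwal, M. Charikar, K. Makarychev, Y. Makarychev, $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems, Proceedings of STOC, 2005.

[3] X. Chen, G. Ding, X. Hu, W. Zang, The maximum-weight stable matching problem: Duality and efficiency, SIAM Journal on Discrete Mathematics 26 (2012) 1346–1360.

[4] C.T. Cheng, W. Rosenbaum, Bridging the gap between stable marriage and stable roommates: A parameterized algorithm for optimal stable matchings, arXiv:2603.26943, 2026.

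[5] J. Davies, P. Rzążewski, J. Spalding-Jamieson, B. Walczak, Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs, arXiv:2610.23792, 2026.

[6] P. Erdős, Graph theory and probability, Canadian Journal of Mathematics 11 (1959) 34–38.

[7] G. Even, J. Naor, B. Schieber, M. Sudan, Approximating minimum feedback sets and multicuts in directed graphs, Algorithmica 20 (1998) 151–174.

[8] J. Fakcharoenphol, K. Talwar, An improved decomposition theorem for graphs excluding a fixed minor, Proceedings of APPROX, 2003.

[9] L. Farczadi, N. Guričanová, The weighted stable matching problem, arXiv:1703.09083, 2017.

[10] T. Feder, A new fixed point approach for stable networks and stable marriages, Journal of Computer and System Sciences 45 (1992) 233–284.

[11] J. Geelen, B. Gerards, B. Reed, P. Seymour, A. Vetta, On the odd-minor variant of Hadwiger's conjecture, Journal of Combinatorial Theory B 99 (2009) 20–29.

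[12] A.M.H. Gerards, A. Schrijver, Matrices with the Edmonds–Johnson property, Combinatorica 6 (1986) 365–379.

[13] B. Guenin, A characterization of weakly bipartite graphs, Journal of Combinatorial Theory B 83 (2001) 112–168.

[14] D. Gusfield, L. Pitt, A bounded approximation for the minimum cost 2-Sat problem, Algorithmica 8 (1992) 103–117.

[15] R.W. Irving, An efficient algorithm for the "stable roommates" problem, Journal of Algorithms 6 (1985) 577–595.

[16] P. Klein, S. Plotkin, S. Rao, Excluded minors, network decomposition, and multicommodity flow, Proceedings of STOC, 1993.

[17] P. Klein, S. Plotkin, S. Rao, É. Tardos, Approximation algorithms for Steiner and directed multicuts, Journal of Algorithms 22 (1997) 241–269.

[18] J.R. Lee, Separators in region intersection graphs, Proceedings of ITCS, 2017.

[19] D. Lokshtanov, F. Panolan, S. Saurabh, J. Xue, M. Zehavi, A 1.9999-approximation algorithm for vertex cover on string graphs, Proceedings of SoCG, 2024.

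[20] G.L. Miller, R. Peng, S.C. Xu, Parallel graph decompositions using random shifts, Proceedings of SPAA, 2013.

[21] S. Rao, Small distortion and volume preserving embeddings for planar and Euclidean metrics, Proceedings of SoCG, 1999.

[22] C.-P. Teo, J. Sethuraman, The geometry of fractional stable matchings and its applications, Mathematics of Operations Research 23 (1998) 874–891.

[23] C.-P. Teo, J. Sethuraman, On a cutting plane heuristic for the stable roommates problem and its applications, European Journal of Operational Research 123 (2000) 195–205.
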